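# The trade-off between coefficient size and length in cutting-plane refutations of Tseitin's 0–1 programs

Claude

*Autonomous unpublished manuscript*

**KEYWORDS** 0–1 integer programming; Cutting planes; Coefficient size; Tseitin systems.

**Abstract.** Cuts with small coefficients are cheap to generate, and we ask how many of them a 0–1 program needs. We answer this, up to a constant in the top exponent, for Tseitin's parity systems on square grids and bounded-degree expanders with $n$ vertices. Suppose that every inequality of a cutting-plane refutation, intermediate sums included, has coefficients at most $n^c$ in absolute value, where $1\le c\le \log n/\log\log n$. We prove that the shortest such refutation has length $2^{n^{\Theta(1/c)}}$. Therefore, polynomial coefficients achieve length $2^{n^{\epsilon}}$ for every fixed $\epsilon>0$, but never quasi-polynomial length. The upper bound comes from a new cut generation method, which applies to every connected graph of bounded degree.

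## 1. Introduction

Valid inequalities with small coefficients are among the most widely used tools of 0–1 Integer Programming (IP). Kianfar et al. [1] gave a linear-time method that extracts a cardinality inequality from a knapsack constraint with sorted coefficients, and proposed applying it to knapsack relaxations of general programs. The total work of such a scheme can be measured by the length of cutting-plane refutations, formalized by Cook et al. [2]. Buss and Clote [3] asked whether small coefficients suffice for short refutations. Bonet et al. [4] proved exponential lower bounds for small coefficients, and Pudlák [5] obtained such bounds without any restriction on the coefficients. De Rezende et al. [6] showed that large coefficients help when memory is limited along with length.

Tseitin's parity systems are a standard test case. Buresh-Oppenheim et al. [7] proved that their Chvátal rank is linear on expanders, and Dash and Dubey [8] extended this to stronger cuts. Hirsch et al. [9] obtained length lower bounds for inequalities with restricted degree of falsity. Beame et al. [10] refuted these systems in quasi-polynomial size by branching on general disjunctions. Dadush and Tiwari [11] converted those proofs into cutting-plane refutations of quasi-polynomial length, disproving a long-standing conjecture. Fleming et al. [12] extended the conversion to all branching proofs with small coefficients. These conversions multiply the coefficients at each level of a recursion, and give no polynomial bound on them.

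For a user of cheap cuts, it matters whether this growth is necessary and what is lost by forbidding it. In this paper, we answer both questions for Tseitin systems on square grids and bounded-degree expanders with $n$ vertices. If all coefficients in the refutation are bounded by $n^c$, where $1\le c\le\log n/\log\log n$, the minimum length is

$$2^{\,n^{\Theta(1/c)}}.$$

In particular, quasi-polynomial length requires coefficients $n^{\Omega(\log n/\log\log n)}$, and coefficients $n^{\log n/\log\log n}$ suffice for it. We know of no published subexponential upper bound or superpolynomial lower bound for these systems under a general polynomial bound on the coefficients.

## 2. Cut generation method

Let $\Gamma=(V,E)$ be a connected graph with $n\ge2$ vertices and maximum degree at most a constant $\Delta$. Write $x(D)=\sum_{e\in D}x_e$, and let $\partial U$ be the set of edges with exactly one end in $U$. Logarithms are to base 2. Given charges $\chi:V\to\{0,1\}$ with odd sum, the *Tseitin system* consists of the parity constraints

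$$x(\partial v)\equiv\chi(v)\pmod 2,\qquad v\in V.$$

It is written as a 0–1 program using the bounds $0\le x_e\le1$ and the cover inequalities

$$\sum_{e\in F}(1-x_e)+\sum_{e\in\partial v\setminus F}x_e\ge1,\qquad F\subseteq\partial v,\quad |F|\not\equiv\chi(v)\pmod 2. \tag{1}$$

The program is infeasible. However, for each vertex, some 0–1 point violates the parity constraint of that vertex only.

A *line* is an inequality $L(x)\ge0$, where $L$ is affine with integer data. A *refutation* is a sequence of lines ending with $-1\ge0$, each of which is one of the following:

- a bound or one of Inequalities (1);
- a nonnegative integer combination of two earlier lines;
- an earlier line divided by a positive common divisor of its variable coefficients, with the constant term rounded down.

Lines may be reused. Let $\mathrm{Len}_Q(\Gamma)$ be the least number of lines in a refutation whose variable coefficients all have absolute value at most $Q$.

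Fix an integer $r\ge1$ and put $k=\lceil n^{1/r}\rceil$. We first build a search tree, which is a $k$-way version of the search in [10]. A *query* is a sum $q(x)=x(D)$, with possible answers $0,\dots,|D|$. Each internal node asks several queries and has one child for every vector of answers.

Each internal node holds a set $U$ and an earlier answer $p_U$ for $x(\partial U)$, with $p_U\not\equiv\chi(U)\pmod 2$. At the root, $U=V$ and $p_V=0$, which needs no query. At levels $1,\dots,r$, the node splits $U$ into at most $k$ parts $U_i$ of size at most $\lceil |U|/k\rceil$ and asks every $x(\partial U_i)$. If some answer has parity different from the charge of its part, the child holds the first such part. Otherwise the child is a leaf. At level $r+1$, the set $U$ is a single vertex. The node asks each incident variable, and all its children are leaves.

For a query $q$ on the path to a leaf $\pi$, let $p_q$ be its answer, let $j(q)$ be its level, and put $z_q=q(x)-p_q$. Every leaf is of one of two types:

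- **(a)** The left-hand side of one of Inequalities (1) is a sum of terms $\pm z_q$.
- **(b)** A sum of terms $z_q$ equals $2\psi+1$ for an integer affine function $\psi$.

Indeed, at a leaf produced at levels $1,\dots,r$, the form $x(\partial U)+\sum_i x(\partial U_i)$ has even coefficients while the answers have odd sum. At level $r+1$, either the answers violate the parity constraint, which gives (a), or their sum differs in parity from $p_U$, which gives (b).

Now put $M=(k+\Delta)|E|^2$, $K=2M+1$ and $K_j=K^{r+1-j}$. For each leaf $\pi$, define

$$f_\pi(x)=\sum_{q\text{ on the path to }\pi}K_{j(q)}\bigl(2p_q\,q(x)-p_q^2\bigr).$$

Each bracket is the tangent to $q^2$ at $p_q$. All queries of one level receive the same weight, and this keeps the coefficients small. The method maintains the inequalities

$$f_\pi(x)\le R\qquad\text{for all leaves }\pi, \tag{2}$$

and lowers $R$ one unit at a time.

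**Proposition 1.** For every integer $r\ge1$, the Tseitin system of $\Gamma$ has a refutation with coefficients $n^{O(r)}$ and length $2^{O(rn^{1/r}\log n)}$. The implied constants depend only on $\Delta$.

**Proof.** Any line valid on $[0,1]^E$ follows from the bounds in $O(n)$ steps. On this cube, the terms of $f_\pi$ from levels greater than $j$ have total absolute value at most

$$M\,\frac{K_j-1}{K-1}=\frac{K_j-1}{2}. \tag{3}$$

In particular $|f_\pi|<K_0$, so we can start from Inequalities (2) with $R=K_0$.

Suppose Inequalities (2) have been derived for some $R$. Fix a leaf $\pi$ and write $g=R-f_\pi$. We first derive

$$g-\eta z_q\ge0 \tag{4}$$

for every query $q$ on the path to $\pi$ and both signs $\eta=\pm1$.

If $p_q+\eta$ is not a possible answer, then $-\eta z_q\ge0$ is valid on the cube, and Inequality (4) follows. Otherwise, let $j=j(q)$, change only this answer to $p_q+\eta$, and let $\pi'$ be any leaf at or below the resulting child. By Eq. (3),

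$$f_{\pi'}-f_\pi=K_j(2\eta z_q-1)+\varphi,\qquad\text{where }|\varphi|\le K_j-1\text{ on the cube}.$$

Add the lines $R-f_{\pi'}\ge0$, $\ \varphi+K_j-1\ge0$ and $(2K_j-1)g\ge0$. The result is

$$2K_j(g-\eta z_q)+2K_j-1\ge0,$$

and division by $2K_j$ gives Inequality (4).

Let $t$ be the number of terms in the sum that gives the type of $\pi$. For type (a), adding $t$ of Inequalities (4) to Inequality (1) gives $tg-1\ge0$. For type (b), Inequalities (4) and $g\ge0$ give $2tg\pm(2\psi+1)\ge0$. Division by 2 gives $tg+\psi\ge0$ and $tg-\psi-1\ge0$, whose sum is $2tg-1\ge0$. In both cases one more division gives $g-1\ge0$, that is, $f_\pi\le R-1$.

Doing this for every leaf lowers $R$ by one. At $R=-K_0$, Inequalities (2) contradict the bounds. There are $2K_0=n^{O(r)}$ stages and at most $2^\Delta(|E|+1)^{kr}$ leaves, and each leaf costs $O(rkn)$ lines per stage. All coefficients used are $n^{O(r)}$. $\square$

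## 3. Optimality of the method

A graph $G$ is *immersed* in $\Gamma$ if its vertices can be mapped to distinct vertices of $\Gamma$, and its edges $e$ to edge-disjoint paths $P_e$ joining the corresponding images.

**Theorem 1.** Fix $\Delta$ and $0<\kappa\le1$. There are constants $C_1,C_2>0$ such that the following holds for all sufficiently large $n$. Let $\Gamma$ be a connected graph with $n$ vertices and maximum degree at most $\Delta$, in which every cubic graph with at most $n^\kappa$ vertices is immersed. Then, for any charges with odd sum and every real $c$ with $1\le c\le\log n/\log\log n$,

$$2^{\,n^{C_1/c}}\le \mathrm{Len}_{n^c}(\Gamma)\le 2^{\,n^{C_2/c}}.$$

Large square grids satisfy the hypothesis with $\kappa=1/4$. Place vertex $i$ of the cubic graph in column $3i$ of the bottom row, and send its three edges up columns $3i-1$, $3i$ and $3i+1$. Then give each edge its own row.

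Large graphs of bounded degree with edge expansion at least a positive constant also satisfy it with $\kappa=1/4$. A graph without a $K_t$ minor has a balanced separator of size at most $t^{3/2}n^{1/2}$ [13]. Hence these graphs have a complete minor of order $\Omega(n^{1/3})$, and a cubic minor is a topological minor.

For the lower bound, we restrict a short refutation to a small Tseitin system together with many free variables that violate no constraint. We then proceed in rounds. In each round, every line either gains enough slack to be disregarded, or has all but a few of its coefficients reduced by a power of $n$, modulo a few linear equations. After $O(c)$ rounds, each remaining line depends on few variables, which is impossible.

### 3.1. The graph

It is convenient to allow stronger rules. In a *relaxed refutation*, the last line is $-1\ge0$, and every line is one of the following:

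- an *axiom*, which has at most $\Delta$ variables and holds at all 0–1 points satisfying the parity constraint of some one vertex;
- a line that holds at every integer point satisfying two given earlier lines, not necessarily distinct.

Every refutation is a relaxed refutation.

Let $N=2^b$ be large, and let $m$ be an even integer with $N^{1/50}\le m\le2N^{1/50}$. There is a cubic graph $H$ on $m$ vertices with $|\partial U|\ge c_0|U|$ whenever $|U|\le m/2$, where $0<c_0\le1$ is an absolute constant [14]. Give one vertex $v_0$ of $H$ charge 1 and the others charge 0.

Replace each vertex of $H$ by a copy of $\{0,1\}^b$, and each edge $uv$ by a butterfly network. The butterfly has layers $0,\dots,b$, each a copy of $\{0,1\}^b$, and its end layers are the copies belonging to $u$ and $v$. Vertices in layers $i-1$ and $i$ are adjacent if they agree outside position $i$. The resulting graph is simple, with degrees 4 and 6.

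Next, replace each vertex with incident edges $f_1,\dots,f_g$ by a cycle, called a *ring*, whose vertices are labelled in order

$$f_1^1,\dots,f_g^1,\ f_1^2,\dots,f_g^2,\ f_1^3,\dots,f_g^3.$$

Join the two vertices labelled $f^i$ by an edge, called a *link*. This gives a connected cubic graph $G$ with $\nu=\Theta(mbN)$ edges.

Every edge $f$ of $G$ lies on two cycles $C_f,C'_f$ of bounded length that have no other edge in common. For a link, use each of the two parallel links in turn, with edge-disjoint arcs in the two rings. For a ring edge, number the ring so that the edge joins positions 0 and 1. Take the forward arc from 0 to $g$, and the forward arc from $g+1$ round to 1. Close each arc through the neighboring ring to which both its ends are linked. These two neighboring rings are different.

We use the standard notion of a consistent partial assignment for $H$, as in [15]. If $J\subseteq E(H)$ and $|J|<c_0m/4$, then $H-J$ has a *large component*, with more than $m/2$ vertices. Otherwise some union of components would have between $m/4$ and $m/2$ vertices, contradicting expansion. Call $\alpha\in\{0,1\}^J$ *consistent* if it extends to a 0–1 point whose only violated vertex is in the large component. For domains of size less than $c_0m/4$, we have:

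- **(C1)** The empty assignment is consistent, and so is every restriction of a consistent assignment.
- **(C2)** A consistent assignment extends consistently to any larger domain.
- **(C3)** A consistent assignment whose domain contains $\partial v$ satisfies the constraint of $v$.

Property (C1) is immediate. For (C2), move the violation along a path in $H-J$ into the new large component. For (C3), note that $v$ is isolated in $H-J$.

**Proposition 2.** Fix $\Delta$ and let $\gamma=10^{-5}$. For all sufficiently large $N$ and every $c\ge1$, a relaxed refutation of a Tseitin system on $G$ with coefficients at most $N^c$ has at least $2^{N^{\gamma/c}}$ lines.

The proof occupies Sections 3.2–3.4. Suppose that $L_1,\dots,L_S$ is such a refutation with $\log S<N^{\gamma/c}$. It needs an axiom for every vertex, so $S\ge N$. Put

$$\sigma=\lceil\log S\rceil,\quad r=\lceil25c\rceil,\quad d=\sigma^3,\quad h=\sigma^5,\quad \lambda=\sigma^{12},\quad w=\lceil N^{1/3}\rceil.$$

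Then $b\le\sigma$ and $\sigma^c\le N^{2\gamma}$. It follows that $c\le\sigma$, $r\le26\sigma$ and

$$h\lambda^r\le\sigma^{317c}\le N^{1/100}. \tag{5}$$

All estimates below hold for sufficiently large $N$, uniformly in $c$.

### 3.2. The substitution

We introduce variables $y_e$ for $e\in E(H)$, and $rh$ *blocks* of variables $\xi_i\in\{0,1\}^w$. The blocks are arranged in $r$ groups of $h$. Random embeddings of one Tseitin system in another were used in [16]; the blocks are an additional ingredient.

**Lemma 1.** Each variable of $G$ can be replaced by 0, 1, a new variable or the complement of a new variable, so that the lines become

$$L_s(y,\xi)=a_s\cdot y+\sum_i u_{si}\cdot\xi_i+u_{s0}$$

and the following hold.

- **(i)** The entries of $a_s$ are $O(bN^c)$.
- **(ii)** For each axiom, there is a set of at most $\Delta+3$ edges of $H$ such that the axiom holds whenever $\xi$ is 0–1 and $y$ is a consistent 0–1 assignment on this set. The other entries of $y$ are arbitrary.
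- **(iii)** Let $\tau>0$, and take any real linear combination of at most $d$ lines. If its coefficient vector on some block has Euclidean norm at most $\tau$, then all but at most $h$ of its $y$-coefficients have absolute value at most $N^{-1/7}\tau$.

**Proof.** Choose independent uniform labels in $\{0,1\}^b$ for the vertices of $H$. Route each edge $uv$ through its butterfly by changing the label of $u$ into that of $v$ one position at a time. Following links and ring arcs gives a path $P_{uv}$ of length $O(b)$ in $G$. Three paths enter the chosen ring of each vertex of $H$, at different points. Extend two of them along edge-disjoint arcs to the end of the third. This immerses $H$ in $G$.

Consider the sets

$$T(u,\theta)=\{f\in E(G):|u_f|>\theta\},$$

where $\theta>0$ and $u$ is a real combination of the original coefficient vectors of at most $d$ lines. Any $t$ affine functions on $\mathbb R^d$ have at most $(2t+1)^d$ sign patterns. Scaling to $\theta=1$, we see that there are at most $(S(4\nu+1))^d\le2^{4\sigma^4}$ such sets.

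Fix one of them with $|T|\le N/6$, and mark one ring incident with each of its edges. A given ring can be visited by at most three routes, each with probability $1/N$. Therefore, the probabilities that the individual routes visit a marked ring sum to at most $1/2$. These events are independent for the edges of a matching of $H$, and any $h$ edges of $H$ contain a matching of size at least $h/5$. Hence $T$ meets $h$ or more paths with probability at most $2^{-h/5}$. By a union bound, we can fix the immersion so that

$$|T(u,\theta)|\le N/6\ \Longrightarrow\ T(u,\theta)\text{ meets fewer than }h\text{ paths}. \tag{6}$$

Fix a 0–1 point $x^0$ that violates only the image of $v_0$. For each of the $rhw$ block variables $\zeta$, choose an independent uniform pair $(f,\beta)\in E(G)\times\{0,1\}$. Each edge belongs to $O(1)$ of the sets $C_f\cup C'_f$. Hence, except with probability

$$O\bigl(((rhw)^2+rhw\,mb)/\nu\bigr)=o(1),$$

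the chosen sets are edge-disjoint from each other and from the paths. In that case, substitute

$$x=x^0\oplus\bigoplus_{e\in E(H)}y_e\mathbf 1_{P_e}\oplus\bigoplus_{\zeta}\bigl(\beta\mathbf 1_{C'_f}\oplus\zeta\mathbf 1_{C_f}\bigr).$$

Each coordinate is a constant, a variable or a complement, so this defines an integer affine map.

Property (i) is clear. For 0–1 values of $y$ and $\xi$, the constraint at the image of a vertex $v$ of $H$ is equivalent to the constraint of $v$, and all other constraints of $G$ hold. For (ii), take the $y$-variables of the axiom, together with $\partial v$ if the axiom belongs to the image of $v$, and apply (C3).

For (iii), the coefficient of $\zeta$ in $u\cdot x$ is $u\cdot v(f,\beta)$, where $v(f,\beta)$ is a signed incidence vector of $C_f$. Since the two cycles share only $f$,

$$v(f,0)-v(f,1)=\pm2\,\mathbf 1_{\{f\}}.$$

Thus the set $T'(u,\theta)=\{(f,\beta):|u\cdot v(f,\beta)|>\theta\}$ is at least as large as $T(u,\theta)$. As before, there are at most $(S(8\nu+1))^d\le2^{4\sigma^4}$ sets $T'$.

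Put $p=N/(12\nu)=\Theta(1/(mb))$. If $|T'|>N/6$, then by the Chernoff bound a given block has fewer than $pw/2$ of its pairs in $T'$ with probability at most $e^{-pw/8}$. Since $pw\ge N^{0.3}$, we can fix the pairs so that the disjointness above holds and this event occurs for no block and no such $T'$.

Now suppose that $u$ has norm at most $\tau$ on a block, and put $\theta=2\tau/\sqrt{pw}$. At most $pw/4$ pairs of the block lie in $T'(u,\theta)$, so $|T(u,\theta)|\le N/6$. By (6), all but at most $h$ of the $y$-coefficients are bounded in absolute value by $O(b\theta)\le N^{-1/7}\tau$. $\square$

### 3.3. Three tools

A *box* is a product $B=\prod_iB_i$ of nonempty sets $B_i\subseteq\{0,1\}^w$. The first tool is a many-block form of the monochromatic-rectangle argument for linear decision lists [17,18].

**Lemma 2.** Let a list of at most $S$ affine functions be given, the last of which is negative throughout a box $B$. Then there is a box $B'\subseteq B$, with $|B'_i|\ge|B_i|/S$ for all $i$, on which one function of the list is negative and all earlier ones are nonnegative.

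**Proof.** Start with $R_i=B_i$ and process the functions in order. For the function $u_0+\sum_iu_i\cdot\xi_i$, let $\theta_i$ be the least number such that at least $|B_i|/S$ elements of $R_i$ have $u_i\cdot\xi_i\le\theta_i$. If $u_0+\sum_i\theta_i<0$, take these elements as $B'_i$ and stop.

Otherwise, delete from each $R_i$ the elements with $u_i\cdot\xi_i<\theta_i$. The function is then nonnegative on $\prod_iR_i$. Each step deletes fewer than $|B_i|/S$ elements of $R_i$, so the numbers $\theta_i$ always exist. The process stops at or before the last function. $\square$

For $\varepsilon>0$, call a vector $u$ *$\varepsilon$-thin* on a set $D\subseteq\{0,1\}^w$ if independent uniform $\xi,\xi'\in D$ satisfy

$$\Pr\bigl(|u\cdot(\xi-\xi')|>\varepsilon\bigr)\le\frac1{2d}.$$

**Lemma 3.** Let $|D|\ge S^{-r}2^w$. Every finite family of $\varepsilon$-thin vectors on $D$ has a subfamily of fewer than $d$ members whose span is within Euclidean distance $d\varepsilon$ of every member.

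**Proof.** Among subfamilies $I$ of size at most $d$, maximize $\mathrm{vol}(I)/(d\varepsilon)^{|I|}$. Here $\mathrm{vol}(I)$ is the $|I|$-dimensional volume of the parallelepiped spanned by $I$, and $\mathrm{vol}(\emptyset)=1$. If the maximizer has fewer than $d$ members, it has the required property.

Otherwise, each of its $d$ members is at distance at least $d\varepsilon$ from the span of the others. The vectors of the dual basis then have norm at most $1/(d\varepsilon)$. Let $\Pi$ be the orthogonal projection onto the span of $I$. If $|u\cdot z|\le\varepsilon$ for all $u\in I$, then $\|\Pi z\|_2\le1$. By thinness, independent uniform $\xi,\xi'$ in the whole cube satisfy

$$\Pr\bigl(\|\Pi(\xi-\xi')\|_2\le1\bigr)\ge\tfrac12S^{-2r}\ge2^{-52\sigma^2-1}.$$

On the other hand, $\xi-\xi'$ has independent bounded entries with mean 0 and variance $1/2$. For an orthogonal projection of rank $d$, the Hanson–Wright inequality [19] gives

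$$\Pr\bigl(\|\Pi(\xi-\xi')\|_2^2<d/4\bigr)\le2e^{-c_1d}$$

with an absolute constant $c_1>0$. Since $d=\sigma^3$, this is a contradiction. $\square$

The third tool uses maximal dissociated sets, a standard device of additive combinatorics. The points it produces are integral but need not lie in the unit cube.

**Lemma 4.** Let $g,\ell$ be positive integers, and suppose that $Ay$ takes at most $2^g$ values on 0–1 vectors $y$. There is a set $P$ of at most $g\ell$ coordinates with the following property. If $y^\circ$ is integral, $|J|<\ell$, and $\alpha\in\{0,1\}^J$ agrees with $y^\circ$ on $J\cap P$, then some integral $y$ satisfies

$$y|_J=\alpha,\qquad Ay=Ay^\circ,\qquad \|y\|_1\le\|y^\circ\|_1+(g+1)(\|y^\circ\|_1+|J|).$$

**Proof.** Call a set of coordinates *dissociated* if its subsets have distinct column sums. Such a set has at most $g$ elements. Choose $P_1,\dots,P_\ell$ in turn, each a maximal dissociated subset, possibly empty, of the coordinates not yet chosen. Let $P$ be their union.

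Some $P_i$ is disjoint from $J$. By maximality, for every $e\notin P$ there is a $\{0,\pm1\}$-vector $z^e$, supported on $P_i\cup\{e\}$, with $z^e_e=1$ and $Az^e=0$. Take

$$y=y^\circ+\sum_{e\in J\setminus P}(\alpha_e-y^\circ_e)z^e.\qquad\square$$

### 3.4. The rounds

**Proof of Proposition 2.** For $j=0,\dots,r$, put

$$h_j=4h\lambda^{r-j},\qquad \varepsilon_j=N^{c+1-j/12}.$$

By Inequality (5), we have $3h_0<c_0m/4$ and $\lambda^r\le m$. The state after $j$ rounds consists of:

- an index $t$, and sets $J_s\subseteq E(H)$ with $|J_s|\le h$ for $s\le t$;
- a matrix $A$ whose rows are at most $j(hd+1)$ of the vectors $a_s$;
- a set $Y=\{y\in\mathbb Z^{E(H)}:Ay=z,\ \|y\|_1\le m^2\}$, for some vector $z$;
- a box $B$ with $|B_i|\ge S^{-j}2^w$ for the blocks in groups $j+1,\dots,r$;
- a consistent assignment $\rho$ on at most $h_0+\dots+h_{j-1}$ edges.

Call an assignment $\alpha$ on fewer than $h_0$ edges *admissible* if it agrees with $\rho$ on common edges and $\alpha\cup\rho$ is consistent. The union has fewer than $3h_0$ edges, so (C1)–(C3) apply. We say that $y$ is admissible on $J$ if $y|_J$ is an admissible 0–1 assignment. We maintain three properties.

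- **(S1)** $L_t<0$ on $Y\times B$.
- **(S2)** Every admissible assignment on fewer than $h_j$ edges extends to some $y\in Y$ with $\|y\|_1\le m\lambda^j$.
- **(S3)** Every $s\le t$ is safe or local. It is *safe* if $L_s(y,\xi)\ge0$ for all $\xi\in B$ and all $y\in Y$ admissible on $J_s$. It is *local* if $|a_s\cdot(y-y')|\le\varepsilon_j$ for all $y,y'\in Y$ that agree on $J_s$.

For $j=0$, take $t=S$, the full box, and empty $A$, $\rho$ and $J_s$. Properties (S1) and (S2) are immediate, and every index is local by Lemma 1(i).

Now suppose the state is given for some $j<r$. In the next round $Y$ and $B$ shrink and $\rho$ is extended. Therefore, a safe index remains safe with the same set $J_s$.

*Step 1: choosing a violated line.* For each $s\le t$ that is not safe, define

$$\mu_s=\min_{\alpha\text{ admissible on }J_s}\ \max\{a_s\cdot y:y\in Y,\ y|_{J_s}=\alpha\},$$

$$F_s(\xi)=\mu_s+\sum_iu_{si}\cdot\xi_i+u_{s0}.$$

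The sets involved are nonempty by (C2) and (S2). Since $s$ is local,

$$L_s(y,\xi)\ge F_s(\xi)-\varepsilon_j\qquad\text{for all }y\in Y\text{ admissible on }J_s. \tag{7}$$

By (S1), the index $t$ is not safe and $F_t<0$ on $B$. Lemma 2 gives an index $t'\le t$ and a box $B'$ on which $F_{t'}<0$, while $F_s\ge0$ for all $s<t'$ that are not safe. Call these indices $s$ *open*.

*Step 2: creating slack.* Let $s$ be open, and suppose that $u_{si}$ is not $\varepsilon_j$-thin on $B'_i$ for any block $i$ of group $j+1$. For each such block, a uniform $\xi_i\in B'_i$ satisfies

$$u_{si}\cdot\xi_i>\min_{\xi'\in B'_i}u_{si}\cdot\xi'+\varepsilon_j \tag{8}$$

with probability at least $1/(4d)$. Choose the $h$ blocks of the group independently. The probability that Inequality (8) fails for all of them is at most $e^{-h/(4d)}<1/S$. Hence one choice makes Inequality (8) hold, in at least one block, for every such $s$.

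Fix the blocks of group $j+1$ to this choice, and let $B''$ be the resulting sub-box of $B'$. Replacing a fixed block by its minimizer in Inequality (8) keeps a point in $B'$, where $F_s\ge0$. Therefore $F_s>\varepsilon_j$ on $B''$, and $s$ is now safe by Inequality (7).

*Step 3: adding equations.* For each block $i$ of group $j+1$, apply Lemma 3 to those vectors $u_{si}$, with $s$ open, that are $\varepsilon_j$-thin on $B'_i$. This selects a set $I_i$ of fewer than $d$ indices. Form $A'$ by adding to $A$ the row $a_{t'}$ and the rows $a_s$ for all selected $s$.

The matrix $A'$ has $O(\sigma^9)$ rows. On 0–1 vectors, each row takes integer values of absolute value at most $N^{c+1}=2^{O(\sigma^2)}$. Hence Lemma 4 applies with some $g=O(\sigma^{11})$, so $2g+3\le\lambda$. Apply it with $\ell=h_{j+1}$. The resulting set $P$ satisfies

$$|P\cup J_{t'}|\le gh_{j+1}+h<h_j.$$

Take an assignment attaining the minimum in $\mu_{t'}$, and extend it by (C2) to an admissible assignment $\alpha$ on $P\cup J_{t'}$. By (S2), it extends to some $y^\circ\in Y$ with $\|y^\circ\|_1\le m\lambda^j$. Put

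$$\rho'=\rho\cup\alpha,\qquad Y'=\{y\in Y:A'y=A'y^\circ\}.$$

The new state uses $t'$, $A'$, $Y'$, $B''$ and $\rho'$.

On $Y'$ we have $a_{t'}\cdot y=a_{t'}\cdot y^\circ\le\mu_{t'}$. Hence (S1) holds, and $t'$ is local. An assignment admissible for $\rho'$ agrees with $y^\circ$ on its edges in $P$. If it has fewer than $h_{j+1}$ edges, Lemma 4 extends it to an integral solution of $A'y=A'y^\circ$ with

$$\|y\|_1\le(2g+3)m\lambda^j\le m\lambda^{j+1}\le m^2.$$

This proves (S2).

*Step 4: reducing the coefficients.* Let $s$ be an open index not treated in Step 2. For some block $i$ of group $j+1$, Lemma 3 gives real numbers $\beta_v$ such that $L_s-\sum_{v\in I_i}\beta_vL_v$ has norm at most $d\varepsilon_j$ on that block. By Lemma 1(iii), the vector

$$\tilde a_s=a_s-\sum_{v\in I_i}\beta_va_v$$

has at most $h$ entries exceeding $N^{-1/7}d\varepsilon_j$ in absolute value. Let their positions be the new $J_s$. If $y,y'\in Y'$ agree on $J_s$, then

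$$|a_s\cdot(y-y')|=|\tilde a_s\cdot(y-y')|\le2m^2N^{-1/7}d\,\varepsilon_j\le\varepsilon_{j+1}.$$

The last step uses $m\le2N^{1/50}$ and $d\le N^{1/100}$. Thus (S3) holds and the round is complete.

*The contradiction.* After $r$ rounds, $\varepsilon_r<1$. By integrality, if $s$ is local, then the value of $a_s\cdot y$ on $Y$ depends only on $y|_{J_s}$. We show by induction on $s$ that every $s\le t$ is safe.

We may assume that $s$ is local. Let $\xi\in B$, and let $y\in Y$ be admissible on $J_s$. If $L_s$ is an axiom, let $J$ be the union of $J_s$ and the set in Lemma 1(ii). If it is derived from $L_{s_1}$ and $L_{s_2}$, let $J=J_s\cup J_{s_1}\cup J_{s_2}$. In either case $|J|\le3h<h_r$. By (C2) and (S2), some $y'\in Y$ agrees with $y$ on $J_s$ and is admissible on $J$.

In the first case, $L_s(y',\xi)\ge0$ by Lemma 1(ii). In the second case, both premises hold at $(y',\xi)$ by induction. The substitution maps $(y',\xi)$ to an integer point, so again $L_s(y',\xi)\ge0$. Since $L_s(y,\xi)=L_s(y',\xi)$, the index $s$ is safe.

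In particular $t$ is safe. Some $y\in Y$ is admissible on $J_t$, and this contradicts (S1). $\square$

### 3.5. Proof of the theorem and a consequence

**Proof of Theorem 1.** Let $N$ be the largest power of 2 with $N^2\le n^\kappa$. For large $n$, we have $N\ge n^{\kappa/3}$ and $G$ has at most $N^2$ vertices, so $G$ is immersed in $\Gamma$. Take a 0–1 point $x^0$ violating only the image of one vertex of $G$, and substitute

$$x=x^0\oplus\bigoplus_{f\in E(G)}x'_f\mathbf 1_{P_f}.$$

The parity constraints at the images of vertices become a Tseitin system on $G$, and all others hold identically. Thus a refutation for $\Gamma$ with coefficients at most $n^c$ becomes a relaxed refutation for $G$ with coefficients at most $n^{c+1}\le N^{6c/\kappa}$. Proposition 2 gives the lower bound with $C_1=\gamma\kappa^2/18$.

For the upper bound, choose $C_0\ge1$ so that the coefficients in Proposition 1 are at most $n^{C_0r}$. If $c\ge C_0$, take $r=\lfloor c/C_0\rfloor$. Since $\log n\le n^{1/c}$, the logarithm of the length is at most $n^{(2C_0+3)/c}$ for large $n$. If $c<C_0$, simulate a resolution refutation of length $2^{O(n)}$, which needs only coefficients at most 2 [2]. Hence $C_2=2C_0+3$ suffices. $\square$

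**Corollary 1.** Let $\Gamma$ be as in Theorem 1 and let $c\ge1$ be fixed. Consider a procedure that repeatedly forms a knapsack constraint from Inequalities (1), the bounds and its earlier cuts, using nonnegative integer multipliers of sum at most $n^c$. It then adds a cardinality cut obtained from this constraint by the method of [1]. The procedure needs $2^{n^{\Omega(1/c)}}$ cuts before it can form a knapsack constraint with no 0–1 solution.

**Proof.** After complementing variables, the method of [1] drops some variables by adding multiples of bounds. It then outputs $\sum_jx_j\ge k$ over the remaining variables, where the $k-1$ largest remaining coefficients sum to less than the remaining right-hand side. Let $a$ be the $k$th largest coefficient. Adding multiples of bounds makes all remaining coefficients equal to $a$ and leaves a right-hand side greater than $(k-1)a$. Division by $a$ gives the cut.

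Thus a run with $T$ cuts gives a refutation with $O((n+T)^2)$ lines and coefficients at most $n^c$, and Theorem 1 applies. $\square$

## 4. Conclusion

In this paper, we determined how the length of cutting-plane refutations depends on coefficient size for Tseitin systems on square grids and bounded-degree expanders. Coefficients $n^c$ give length $2^{n^{\Theta(1/c)}}$ throughout the range $1\le c\le\log n/\log\log n$. Hence no fixed polynomial bound on the coefficients is as powerful as all larger ones, and superpolynomial coefficients cannot be removed from the refutations of Dadush and Tiwari while keeping quasi-polynomial length.

The constants $C_1$ and $C_2$ are far apart, and we have not optimized them. Our coefficient bound is measured against the size of the program, so the result does not settle the form of the question in [3,6] in which coefficients may be polynomial in the length of the refutation. The bound also applies to intermediate sums. Future work could examine whether the same trade-off holds when only the rounded cuts are required to have small coefficients.
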